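\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}\def\mc{\mathcal}\def\ol{\overline}\def\wt{\widetilde}
\def\R{\mathbb R}\def\E{\mathbb E}\def\one{\mathbf 1}
\def\bpi{\boldsymbol\pi}\def\bth{\boldsymbol\theta}
\def\bxi{\boldsymbol\xi}\def\bph{\boldsymbol\phi}
\def\diag{\operatorname{diag}}
\def\SA{\textbf{\texttt{S-ADDOPT}}}
\def\RS{\textbf{\texttt{RS-ADDOPT}}}

\begin{document}
\title{\RS: Stochastic gradient tracking over directed graphs with optimal, logarithmic dependence on directivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report concerns stochastic minimization of an $\ell$-smooth, $\mu$-strongly convex sum over $n$ nodes that communicate with column stochastic weights. The known guarantee for \SA\ needs a step-size that shrinks polynomially in the skewness $h$ of the Perron vector, and $h$ can be exponential in $n$. We reduce this dependence to a logarithm. Our variant, \RS, filters the gradients and rescales each node's step using the running maximum of the time averages of its push-sum weight. It has one loop, and the same communication and sampling cost per iteration as \SA. With spectral gap $\delta$, it admits step-sizes $\alpha$ up to order $1/(\ell T)$, where $T\asymp(1+\ln h)/\delta$, and converges at rate $1-\alpha\mu/2$ to a mean-square error of order $\frac{\alpha\sigma^2}{\mu}\big(\frac1n+(\alpha\ell T)^3\big)$. All constants are absolute. A lower bound for first-order span methods shows that the dependence of the rate on $\delta$ and $h$ is optimal. For \SA\ itself, we find the worst-case step-size threshold within a factor of four, shrink the error ball, and show that on every digraph a safe step-size is $\mc O(n/(h\ell))$.
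\end{abstract}

\section{Introduction}
We consider $n$ nodes that minimize the average of their private costs, using noisy gradients and one-way communication links. A standard method for this task is \SA, due to Qureshi, Xin, Kar, and Khan~\cite{SA}. It is the stochastic version of ADD-OPT/Push-DIGing~\cite{ADDOPT,DIGing}, which combines push-sum~\cite{Kempe} with gradient tracking. Let $\kappa=\ell/\mu$ be the condition number, $\sigma^2$ the noise variance, $\delta$ the spectral gap, and $h$ the ratio of the largest to the smallest entry of the Perron vector. Theorem~1 of~\cite{SA} gives linear convergence of the mean-square error to a ball, with
\begin{equation}\label{old}
\alpha\le\frac{\delta^2(2-\delta)^2}{51\,\ell\sqrt{\kappa\tau}},\qquad
\text{limiting error}=\mc O\Big(\frac{\alpha\sigma^2}{n\mu}+\frac{\kappa^2\alpha^2\sigma^2}{\delta^4}\Big).
\end{equation}
Here $\tau\ge h$ is a directivity constant, and the proof in~\cite{SA} multiplies both error terms by at least $h^2$. Since $h$ can be exponential in $n$ while $\delta$ stays constant~\cite{Liang}, directivity can dominate every other parameter.

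Related work is most complete for doubly stochastic weights, where $h=1$; see~\cite{PuNedic,Koloskova}. There, Alghunaim, Cai, and Sayed~\cite{ACS} give the range $\alpha\ell\lesssim\delta^2$ and the network term $\kappa\alpha^2\sigma^2/\delta^3$ for a close variant of the recursion, and they show that $\delta^{-3}$ is attained. For column stochastic weights, the closest work is by Liang, Huang, Xin, and Yuan~\cite{Liang}, on non-convex costs. They prove a lower bound with network factor $(1+\ln h)/\delta$. They match it up to further logarithms with an inner loop of gossip rounds, whereas their single-loop bound has transient time $n^3h^{14}/\delta^6$. Push-pull methods~\cite{PushPull,SAB,Wang} use an additional row stochastic matrix, and their guarantees depend on both matrices. Tracking a moving average of gradients is known as momentum tracking~\cite{MT,DSMT}, and it has been combined with push-pull in~\cite{Fan}. We know of no earlier single-loop method whose guarantee is logarithmic in $h$ for arbitrary column stochastic weights.

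This report gives such a method, \RS. Our contributions are the following:
(i) we replace the step-size bound in~\eqref{old} by one of order $\delta/(\ell(1+\ln h))$, with a bound at every iteration whose constants are absolute and whose network term is of fourth order in $\alpha$;
(ii) we show that no first-order span method has a rate with better dependence on $\delta$ and $h$;
(iii) for unmodified \SA, we improve both parts of~\eqref{old} and show that the new step-size bound is sharp;
(iv) we show that on every digraph a small Perron entry forces \SA\ to take a proportionally small step, so (i) requires a change of algorithm.
The new ingredients are a local scaling controlled by Hopf's maximal ergodic inequality, and an analysis in the $\ell^q$ norm over the nodes with $q=2+\ln h$.

Section~\ref{sec_pf} describes the problem and the algorithm. Section~\ref{sec_mr} states the results and Section~\ref{sec_ca} proves them. Section~\ref{sec_ex} compares the two algorithms on an example, and Section~\ref{sec_conc} concludes.

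\textbf{Basic Notation:} A stack $\mb a=(\mb a^1,\dots,\mb a^n)$ has one vector in $\R^p$ per node, and $\ol{\mb a}:=\frac1n\sum_i\mb a^i$. Matrices in $\R^{n\times n}$ act on stacks blockwise, and $\one\mb x$ is the stack of $n$ copies of $\mb x$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a random vector $\mb x$ and a random stack $\mb a$, let
\[
|\mb x|:=(\E\|\mb x\|^2)^{1/2},\qquad |\mb a|_r:=\Big(\frac1n\sum_i|\mb a^i|^r\Big)^{1/r},\qquad|\mb a|_\infty:=\max_i|\mb a^i|.
\]
These norms increase with $r$, and we also apply them to vectors in $\R^n$. For a primitive column stochastic $B$, let $\bpi$ be its Perron probability vector, $B^\infty:=\bpi\one^\top$, and $\Pi_t:=B^t-B^\infty$. Let $\|\mb a\|_{\bpi}^2:=\sum_i(a^i)^2/\pi_i$. In the induced matrix norm, $\|B\|_{\bpi}=1$, and we set $\sigma_B:=\|\Pi_1\|_{\bpi}$. Finally,
\[
\delta:=1-\sigma_B,\quad \mb v:=n\bpi,\quad h:=\frac{\max_iv^i}{\min_iv^i},\quad \nu:=\frac1{\min_iv^i},\quad q:=2+\ln h,\quad T:=\Big\lceil\frac q\delta\Big\rceil .
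\]
We have $\max\{1,h/n\}\le\nu\le h$, and the constant of~\cite{SA} satisfies $\tau\ge\nu^6h$. The symbol $\lesssim$ hides absolute constants only.

\section{Problem Formulation}\label{sec_pf}
The nodes seek the minimizer $\mb z^*$ of
\[
\mb P:\qquad\min_{\mb z\in\R^p}F(\mb z):=\frac1n\sum_{i=1}^nf_i(\mb z),
\]
starting from deterministic points $\mb z_0^i$. Our assumptions are as follows.

\begin{assump}\label{a1}
The digraph is strongly connected and has all self-loops. The matrix $B=\{b_{ij}\}$ is column stochastic, with $b_{ij}>0$ exactly when $j$ sends to $i$.
\end{assump}
\begin{assump}\label{a2}
Each $f_i$ is convex and $\ell$-smooth, and $F$ is $\mu$-strongly convex.
\end{assump}
\begin{assump}\label{a3}
At iteration $k$, node $i$ observes $\mb g_k^i=\nabla f_i(\mb z_k^i)+\bxi_k^i$. Given the history $\mc F_k$ of earlier samples, the $\bxi_k^i$ are independent across nodes, with mean zero and second moment at most $\sigma^2$.
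\end{assump}

Assumption~\ref{a1} gives $\sigma_B<1$~\cite{SAB}. Assumption~\ref{a2} is weaker than that of~\cite{SA}, where every $f_i$ is strongly convex. Independence across nodes is also what yields the factor $1/n$ there. By Assumption~\ref{a3}, for deterministic scalars $a_{t,j}$,
\begin{equation}\label{orth}
\Big|\sum_{t,j}a_{t,j}\bxi_t^j\Big|^2\le\sigma^2\sum_{t,j}a_{t,j}^2 .
\end{equation}

\subsection{\RS: Algorithm}
Algorithm~\ref{alg} describes rescaled \SA. Setting $\theta_k^i\equiv1$ and $\beta=1$ recovers \SA. In that method, the tracker $\mb w_k^i$ enters $\mb z_{k+1}^i$ divided by $y_{k+1}^i$, so a node of small weight greatly amplifies its own gradient. In \RS, the divisor is $m_{k+1}^i$. It is at least one, and it also dominates the average weight the node has held over every initial time window. Computing it takes one running sum and one running maximum, and no communication.

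\begin{algorithm}[!h]
\caption{\RS\ at node $i$}\label{alg}
\begin{algorithmic}[1]
\Require $\mb x_0^i=\mb z_0^i$, $y_0^i=s_0^i=1$, $\mb u_0^i=\mb w_0^i=\beta\mb g_0^i$, $\alpha>0$, $\beta\in(0,1]$
\For{$k=0,1,2,\dots$}
\State \textbf{Weight:} $y_{k+1}^i=\sum_jb_{ij}y_k^j$, \quad $s_{k+1}^i=\frac1{k+2}\sum_{t=0}^{k+1}y_t^i$
\State \textbf{Scaling:} $m_{k+1}^i=\max\{y_{k+1}^i,s_0^i,\dots,s_{k+1}^i\}$, \quad $\theta_k^i=y_{k+1}^i/m_{k+1}^i$
\State \textbf{State:} $\mb x_{k+1}^i=\sum_jb_{ij}\mb x_k^j-\alpha\theta_k^i\mb w_k^i$, \quad $\mb z_{k+1}^i=\mb x_{k+1}^i/y_{k+1}^i$
\State \textbf{Filter:} $\mb u_{k+1}^i=(1-\beta)\mb u_k^i+\beta\mb g_{k+1}^i$
\State \textbf{Tracker:} $\mb w_{k+1}^i=\sum_jb_{ij}\mb w_k^j+\mb u_{k+1}^i-\mb u_k^i$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Y_k:=\diag(\mb y_k)$, $Y_\infty:=\diag(\mb v)$, and $M_k:=\diag(\mb m_k)$. Sequences vanish at negative times, and $\Delta\mb u_k:=\mb u_k-\mb u_{k-1}$. In vector form,
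\begin{equation}\label{vec}
\mb x_{k+1}=B\mb x_k-\alpha Y_{k+1}M_{k+1}^{-1}\mb w_k,\qquad\mb z_k=Y_k^{-1}\mb x_k,\qquad\mb w_k=\sum_{t=0}^kB^t\Delta\mb u_{k-t}.
\end{equation}

\section{Main Results}\label{sec_mr}
We measure the error and the size of the initial data by
\[
\mb e_k:=\frac1n\E\|\mb z_k-\one\mb z^*\|^2,\qquad R:=\max_i\|\mb z_0^i-\mb z^*\|+\frac{\max_i\|\nabla f_i(\mb z^*)\|+\sigma}{\ell}.
\]
Applying $B^k$ to $\mb v/\max_iv^i\le\one\le\mb v/\min_iv^i$ gives $1/h\le y_k^i\le h$, as in~\cite{Liang}. Also $|\mb y_k|_1=1$. Since $\|\Pi_t\|_{\bpi}\le\sigma_B^t$ and $\mb y_t-\mb v=\Pi_t\one$, for $0\le t\le k$,
\begin{equation}\label{mix}
\|\Pi_t\|\le\sqrt h\,\sigma_B^t,\qquad|\mb y_t-\mb v|_2\le\sqrt h\,\sigma_B^t,\qquad\|B^t-\tfrac1n\mb y_k\one^\top\|\le2\sqrt h\,\sigma_B^t .
\end{equation}
Our choice of $q$ and $T$ gives, for $a\ge0$,
\begin{equation}\label{kill}
\min\{1,h^a\sigma_B^t\}\le(h^a\sigma_B^t)^{2/q}\le e^{2a}e^{-2t/T}.
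\end{equation}
We use two classical results.
\begin{itemize}
\item \emph{Hopf's maximal inequality}~\cite[Ch.~1]{Krengel}. If $A$ is row stochastic, $\bpi^\top A=\bpi^\top$, $\bph\ge0$, and $a>0$, then the set of $i$ with $\sup_k\frac1{k+1}\sum_{t=0}^k(A^t\bph)_i>a$ has $\bpi$-mass at most $\bpi^\top\bph/a$.
\item \emph{Riesz--Thorin theorem}~\cite[Thm.~2.2.1]{HNVW}. A linear map between $L^r$ spaces with values in a complex Hilbert space, with norms at most $N_2$ for $r=2$ and $N_\infty$ for $r=\infty$, has norm at most $N_2^{2/q}N_\infty^{1-2/q}$ for $r=q$.
\end{itemize}
Our Hilbert space consists of random vectors with the norm $|\cdot|$. Our endpoint bounds come from spectral norms and absolute row sums, so they hold after complexification.

The first lemma shows that the scaling retains at least half of the step on average.

\begin{lem}\label{l1}
Let $m^i:=\sup_ks_k^i$, $\theta^i:=v^i/m^i$, and $\eta:=\bpi^\top\bth$. Then $\theta^i\in(0,1]$, $\eta\in[\frac12,1]$, and $|\bth_k-\bth|_1\le3\sqrt h\,\sigma_B^k$ for $k\ge T$.
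\end{lem}
\begin{proof}
Since $s_k^i\to v^i$, we have $\theta^i\le1$. Apply Hopf's inequality with $A=Y_\infty^{-1}BY_\infty$ and $\bph=Y_\infty^{-1}\one$. Here $A^t\bph=Y_\infty^{-1}\mb y_t$ and $\bpi^\top\bph=1$. Hence $\{i:\theta^i<a\}$ has mass at most $a$, and $\eta\ge\int_0^1(1-a)\,da=\frac12$.

Now fix a node and drop its index. We have $m_k\le\max\{y_k,m\}\le m+|y_k-v|$. For $K>k$, we have $s_K\le\max\{s_k,v\}+\frac1{k+1}\sum_{t>k}|y_t-v|$, and $v\le m_k+|y_k-v|$. Therefore
\[
|m-m_k|\le|y_k-v|+\frac1{k+1}\sum_{t>k}|y_t-v|.
\]
By~\eqref{mix}, $|\mb m-\mb m_k|_1\le2\sqrt h\,\sigma_B^k$ when $k\ge1/\delta$. Finally, $m_{k+1}\ge1$ and $v\le m$ give $|\theta_k-\theta|\le|y_{k+1}-v|+|m-m_{k+1}|$.
\end{proof}

The second lemma shows that the scaled tracker has gain of order $T$.

\begin{lem}\label{l2}
For $0\le t\le k$, let $G_{k,t}:=M_{k+1}^{-1}(B^t-\frac1n\mb y_{k+1}\one^\top)$.
(a) If $|\mb a_t|_q\le Ae^{t/T}$ for all $t$, then $|\sum_{t=0}^kG_{k,t}\mb a_t|_q\lesssim TA$.
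(b) For every $i$, $\sum_{t=0}^k\sum_l(G_{k,t})_{il}^2\lesssim T$.
\end{lem}
\begin{proof}
Let $I_j:=\{t\le k:jT\le t<(j+1)T\}$. The definition of $m_{k+1}^i$ gives
\begin{equation}\label{rowsum}
\sum_{t\in I_j}\sum_l|(G_{k,t})_{il}|\le\sum_{t\in I_j}\frac{y_t^i+y_{k+1}^i}{m_{k+1}^i}\le(j+2)T .
\end{equation}
Consider the map $(\mb a_t)_{t\in I_j}\mapsto\sum_{t\in I_j}G_{k,t}\mb a_t$, with input norm $(\frac1T\sum_t|\mb a_t|_r^r)^{1/r}$ and output norm $|\cdot|_r$. By~\eqref{rowsum}, we may take $N_\infty=(j+2)T$. By~\eqref{mix} and Cauchy--Schwarz, we may take $N_2=2T\sqrt h\,\sigma_B^{jT}$. Interpolation and~\eqref{kill} bound the norm for $r=q$ by $(j+2)Te^{1-2j}$. The input has norm at most $Ae^{j+1}$, and summing over $j$ proves (a).

The entries of $G_{k,t}$ lie in $[-1,1]$, and its rows have Euclidean norm at most $2\sqrt h\,\sigma_B^t$. So $I_j$ contributes at most $\min\{(j+2)T,4Th\sigma_B^{2jT}\}\lesssim(j+2)Te^{-2j}$ to the sum in (b).
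\end{proof}

Our main result is the following.

\begin{theorem}\label{th1}
There is an absolute constant $c>0$ with the following property. Let Assumptions~\ref{a1}--\ref{a3} hold, and let $0<\beta\le1/(2T)$ and $0<\alpha\le c\beta/\ell$. Then \RS\ satisfies, for all $k\ge0$,
\begin{equation}\label{main}
\mb e_k\lesssim\Big(1-\frac{\alpha\mu}2\Big)^kR^2+\frac{\alpha\sigma^2}{n\mu}+\kappa\alpha^2\beta^2T^3\sigma^2 .
\end{equation}
\end{theorem}

The largest step-size is of order $\delta/(\ell(1+\ln h))$. Compared with~\eqref{old}, $\sqrt\tau$ has become $1+\ln h$, $\delta^2$ has become $\delta$, and $\sqrt\kappa$ has disappeared. No power of $h$ is hidden in the initial term either. Tuning requires only $\ell$ and an upper bound on $T$. Taking the smallest admissible $\beta$ gives the next statement, proved in Appendix~\ref{appB}.

\begin{cor}\label{c1}
If $\alpha\le c/(2\ell T)$ and $\beta=\alpha\ell/c$, then
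\[
\mb e_k\lesssim\Big(1-\frac{\alpha\mu}2\Big)^kR^2+\frac{\alpha\sigma^2}{\mu}\Big(\frac1n+(\alpha\ell T)^3\Big).
\]
For $\varepsilon>0$, a suitable $\alpha$ gives $\mb e_k\le\varepsilon$ after a number of iterations of order at most
\[
\Big(\frac{\sigma^2}{n\mu^2\varepsilon}+\kappa T+(\kappa T)^{3/4}\Big(\frac{\sigma^2}{\mu^2\varepsilon}\Big)^{1/4}\Big)\ln\Big(2+\frac{R^2}\varepsilon\Big).
\]
The first term, which is the centralized one, dominates once it exceeds $n^{1/3}\kappa T$.
\end{cor}

We next show that the factor $T$ cannot be reduced. In a \emph{span method}, each node holds a subspace of $\R^p$, initially $\{\mb0\}$, which contains its estimate. It may add any number of its own gradients, taken at points of this subspace. Once per iteration, it adds the subspaces of its in-neighbors. This class includes both algorithms above when started at zero. It also includes multi-gossip methods, with each gossip round counted as an iteration.

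\begin{theorem}\label{th2}
Let $0<\delta_0\le1/40$ and $h_0\ge2$. There is a matrix $B$ satisfying Assumption~\ref{a1}, with $\delta\ge\delta_0$ and $h\le h_0$, such that the following holds. For every $k$ there are quadratic costs with $\mu=1$, $\ell=2$, $\sigma=0$, and $R\le3$, on which every span method has
\[
\mb e_k\ge12^{-4}\exp(-240\,k\,\delta_0/\ln h_0).
\]
\end{theorem}

Thus a dimension-free guarantee of the form~\eqref{main} on this network, for any span method, forces $\alpha\ell\le960\,\delta_0/\ln h_0$ when $\kappa=2$. Theorem~\ref{th1} attains this order. Its range is therefore optimal, up to an absolute constant, among bounds on $\alpha\ell$ that depend only on $\delta_0$ and $h_0$. The last theorem treats the original algorithm.

\begin{theorem}\label{th3}
Consider \SA\ under Assumptions~\ref{a1}--\ref{a3}.
\begin{enumerate}
\item[(a)] If $\alpha\le\delta^2/(8\nu\ell)$, then, for a finite $C_0$ that depends on the instance but not on $k$,
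\[
\mb e_k\lesssim C_0\Big(1-\frac{\alpha\mu}2\Big)^k+\frac{\alpha\sigma^2}{n\mu}+\frac{\kappa\nu^2\alpha^2\sigma^2}{\delta^3}.
\]
\item[(b)] For every $B$, every $\sigma>0$, and every $\alpha\ge10/(\nu\ell)$, there are scalar quadratic costs with curvatures in $[\ell/2,\ell]$ such that $\sup_k\mb e_k=\infty$ under Gaussian noise.
\item[(c)] For all $\delta\in(0,1]$, $\nu\ge1$, and $\sigma>0$, there is a three-node instance with these parameters and $f_i(z)=\ell z^2/2$ such that $\sup_k\mb e_k=\infty$ whenever $\alpha>\delta^2/(2\nu\ell)$. On this instance, $\liminf_k\mb e_k\ge\nu^2\alpha^2\sigma^2/(12\delta^3)$ for every $\alpha>0$.
\end{enumerate}
\end{theorem}

Part (a) enlarges the range in~\eqref{old} by a factor of at least $\nu^2\sqrt{\kappa h}$. It also removes directivity from the leading error term and saves a factor $\kappa/\delta$ in the second. By (c), the range is sharp within a factor of four, and the second term has the correct order in $\alpha$, $\nu$, and $\delta$. Parts (a) and (c) carry the convolution argument and the negative-eigenvalue example of~\cite{ACS} over to push-sum. Part (b) shows that no analysis of \SA\ can give the range of Theorem~\ref{th1}.

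\section{Convergence Analysis}\label{sec_ca}
Let $\nabla\mb f(\mb z_k)$ be the stack of the $\nabla f_i(\mb z_k^i)$, and define
\[
\mb g^*:=\nabla\mb f(\one\mb z^*),\qquad H_k:=|\nabla\mb f(\mb z_k)-\mb g^*|_2,\qquad\gamma:=1-\alpha\mu/2 .
\]
Note that $\ol{\mb g}^*=\mb0$. Both upper bounds use a standard descent estimate.

\begin{lem}\label{l3}
If $\mb x\in\R^p$ is $\mc F_k$-measurable and square integrable, and $0<a\le1/(2\ell)$, then
\[
|\mb x-a\ol{\mb g}_k-\mb z^*|^2\le(1-a\mu)|\mb x-\mb z^*|^2-\frac a{2\ell}H_k^2+a\ell|\mb z_k-\one\mb x|_2^2+\frac{a^2\sigma^2}n .
\]
\end{lem}
\begin{proof}
Write $\mb p^i:=\nabla f_i(\mb z_k^i)$. Smoothness and convexity give
\begin{align*}
f_i(\mb z^*)&\ge f_i(\mb z_k^i)+\langle\mb p^i,\mb z^*-\mb z_k^i\rangle+\tfrac1{2\ell}\|\mb p^i-\nabla f_i(\mb z^*)\|^2,\\
f_i(\mb x)&\le f_i(\mb z_k^i)+\langle\mb p^i,\mb x-\mb z_k^i\rangle+\tfrac\ell2\|\mb x-\mb z_k^i\|^2 .
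\end{align*}
Subtracting, averaging, and using strong convexity of $F$, we get
\[
2\E\langle\ol{\mb p},\mb x-\mb z^*\rangle\ge\mu|\mb x-\mb z^*|^2+H_k^2/\ell-\ell|\mb z_k-\one\mb x|_2^2 .
\]
Now expand the square and use $|\ol{\mb g}_k|^2\le H_k^2+\sigma^2/n$.
\end{proof}

We now describe \RS\ by a system of inequalities, under the hypotheses of Theorem~\ref{th1} with $c\le1/6$. Until $c$ is fixed, the constants in $\lesssim$ do not depend on it. Let $\lambda:=1-\beta$ and $(\mc Sa)_k:=\beta\sum_{t=0}^k\lambda^{k-t}a_t$, so that $\mb u=\mc S\mb g$. Define $\omega:=\beta\sqrt T\sigma$ and
\begin{align*}
W_k&:=|M_{k+1}^{-1}\mb w_k|_q,&U_k&:=(\mc SH)_k+\lambda^k\ell R+\sigma\sqrt{\beta/n},\\
Z_k&:=e^{-k/T}R+\alpha\sum_{t=0}^ke^{-(k-t)/T}W_t,&V_k&:=U_k+\alpha\ell T(\mc SW)_k+\beta\ell T\big(Z_k+(\mc SZ)_k\big).
\end{align*}
All of these are finite, because the gradients are Lipschitz. Appendix~\ref{appA} constructs $\mc F_k$-measurable points $\wt{\mb x}_k$ and an absolute constant $C$ such that, with $Q_k:=|\wt{\mb x}_k-\mb z^*|$ and $X_k:=|\mb z_k-\one\wt{\mb x}_k|_2$, we have $Q_0\lesssim R$ and
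\begin{subequations}\label{sys}
\begin{align}
|\mb z_k-\one\ol{\mb x}_k|_q&\lesssim Z_k,\label{s1}\\
W_k&\lesssim V_k+\omega,\label{s2}\\
|\wt{\mb x}_k-\ol{\mb x}_k|&\lesssim(\alpha/\beta)U_k,\label{s3}\\
Q_{k+1}^2&\le\gamma Q_k^2-\frac\alpha{4\ell}H_k^2+\alpha\ell X_k^2+\frac{\alpha^2\sigma^2}n+\frac{CR^2}Te^{-k/T}.\label{s4}
\end{align}
\end{subequations}
We solve this system by a small-gain argument, in the spirit of~\cite{DIGing}. Fix a horizon $K$ and let $\|a\|_*^2:=\sum_{k=0}^K\gamma^{K-k}a_k^2$. For nonnegative sequences, the Young and Cauchy--Schwarz inequalities give
\begin{equation}\label{young}
\|d*a\|_*\le\Big(\sum_td_t\gamma^{-t/2}\Big)\|a\|_*,\qquad(d*a)_K\le\Big(\sum_td_t^2\gamma^{-t}\Big)^{1/2}\|a\|_* .
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}
Set $\Gamma:=\gamma^{K/2}R$ and $N:=(\alpha\mu)^{-1/2}$, so that $\|1\|_*\le\sqrt2N$ and $\sqrt\beta N\ge1$. Let
\[
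\mc E_K:=\Gamma+\frac{\alpha\sigma N}{\sqrt n}+\sqrt\kappa\,\alpha T\omega,\qquad J:=\|H\|_*+\frac{\ell\Gamma}{\sqrt\beta}+\sigma N\sqrt{\beta/n}.
\]
We must show $\mb e_K\lesssim\mc E_K^2$. We have $\gamma\ge\max\{\lambda,e^{-1/(2T)}\}$. Hence the two factors in~\eqref{young} are $\lesssim1$ and $\lesssim\sqrt\beta$ for the kernel $\beta\lambda^t$. They are $\lesssim T$ and $\lesssim\sqrt T$ for the kernel $e^{-t/T}$. It follows that
\[
\|U\|_*\lesssim J,\qquad U_K\lesssim\sqrt\beta J,\qquad\|Z\|_*\lesssim\sqrt T\,\Gamma+\alpha T\|W\|_* .
\]
Using $\beta T\le1$ and then~\eqref{s2},
\[
\|V\|_*\lesssim J+\alpha\ell T\|W\|_*\lesssim J+\alpha\ell T\|V\|_*+\alpha\ell T\omega N .
\]
Since $\alpha\ell T\le c$, a small enough $c$ gives $\|V\|_*\lesssim J+\alpha\ell T\omega N$. Next, \eqref{s1}--\eqref{s3} imply
\[
X_k\lesssim e^{-k/T}R+\alpha T\omega+\alpha\sum_{t=0}^ke^{-(k-t)/T}V_t+\frac\alpha\beta U_k .
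\]
Apply both parts of~\eqref{young}, and use $T\le1/\beta$, $\alpha\ell\le c\beta$, and $\sqrt{\alpha\ell}\,N=\sqrt\kappa$. This yields
\begin{equation}\label{Xb}
X_K+\sqrt{\alpha\ell}\,\|X\|_*\lesssim\Gamma+\sqrt\kappa\,\alpha T\omega+\frac\alpha{\sqrt\beta}\big(J+\alpha\ell T\omega N\big)\lesssim\mc E_K+\sqrt{\frac{c\alpha}\ell}\,\|H\|_* .
\end{equation}
Multiply~\eqref{s4} by $\gamma^{K-k}$ and sum over $0\le k\le K$. With~\eqref{Xb}, we obtain
\[
Q_{K+1}^2+\frac\alpha{4\ell}\|H\|_*^2\lesssim\Gamma^2+\frac{\alpha\sigma^2}{n\mu}+\alpha\ell\|X\|_*^2\lesssim\mc E_K^2+\frac{c\alpha}\ell\|H\|_*^2 .
\]
Fix $c$ small enough that the last term is absorbed on the left. Then $Q_{K+1}\lesssim\mc E_K\lesssim\mc E_{K+1}$ and $\sqrt{\alpha/\ell}\,\|H\|_*\lesssim\mc E_K$. By~\eqref{Xb}, $X_K\lesssim\mc E_K$. These bounds hold for every $K$, and $Q_0\lesssim\mc E_0$. Therefore $\sqrt{\mb e_K}\le Q_K+X_K\lesssim\mc E_K$.\hfill$\square$

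\subsection{Proof of Theorem~\ref{th2}}
We use a skewed chain like that of~\cite{Liang}, and we split a quadratic between distant nodes as in~\cite{Scaman}. For $\varrho\in(0,1)$, let
\begin{equation}\label{chain}
B=\tfrac12(I+P),\qquad P_{j+1,j}=\varrho,\quad P_{1,j}=1-\varrho\quad(j<n),\qquad P_{1,n}=1,
\end{equation}
with all other entries of $P$ equal to zero. Then $\pi_j\propto\varrho^{j-1}$ and $h=\varrho^{1-n}$. If $\one^\top\mb a=0$, then $P\mb a=\varrho(a^n,a^1,\dots,a^{n-1})^\top$, so $\|P\mb a\|_{\bpi}^2\le\varrho\|\mb a\|_{\bpi}^2$. Since $I-B^\infty$ is the $\bpi$-orthogonal projection onto such vectors, $\delta\ge(1-\sqrt\varrho)/2$. Choose $\sqrt\varrho=1-2\delta_0$ and $n=1+\lfloor\ln h_0/\ln(1/\varrho)\rfloor$. Then $\delta\ge\delta_0$, $h\le h_0$, and $n\ge\ln h_0/(8\delta_0)>3$.

Let $\mc V_0$ be the first $\lfloor n/3\rfloor$ nodes and $\mc V_1$ the last $\lfloor n/3\rfloor$ nodes. Take $p=2\lfloor3k/n\rfloor+2$. Write $\mb z=(z(1),\dots,z(p))$, with the conventions $z(0)=1$ and $z(p+1)=0$. For $r\in\{0,1\}$ and $i\in\mc V_r$, let
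\[
f_i(\mb z)=\frac12\|\mb z\|^2+\frac14\sum_{0\le j\le p,\ j\equiv r\ (\mathrm{mod}\ 2)}\big(z(j)-z(j+1)\big)^2 .
\]
At the other nodes, let $f_i(\mb z)=\frac12\|\mb z\|^2$. All Hessians lie between $I$ and $2I$. From $F(\mb z^*)\le F(\mb0)$ we get $\|\mb z^*\|\le1$. Together with $\|\nabla f_i(\mb0)\|\le\frac12$, this gives $R\le3$.

Since $\lfloor n/3\rfloor/n\in[\frac15,\frac13]$, optimality reads $z^*(j)=a\,(z^*(j-1)+z^*(j+1))$ for some $a\in[\frac1{12},\frac18]$. The solution is nonnegative by the Neumann series. Hence $z^*(j)\ge z^*(j-1)/12$, and $z^*(p)\ge12^{-p}$.

Consider the largest index of a nonzero coordinate in a node's subspace. Local computation can raise it only by one: from even to odd in $\mc V_0$, and from odd to even in $\mc V_1$. Every path from $\mc V_0$ to $\mc V_1$ has length at least $n/3$. By induction, coordinate $2j$ vanishes at all nodes before iteration $jn/3$. In particular, coordinate $p$ vanishes at iteration $k$. Thus $\mb e_k\ge144^{-p}\ge12^{-4}e^{-30k/n}$, and the bound on $n$ completes the proof.\hfill$\square$

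\subsection{Proof of Theorem~\ref{th3}}
Replacing $\mb x_k$ by $\mb x_k-\mb y_k\mb z^*$, we may assume $\mb z^*=\mb0$. Unrolling \SA\ gives $\ol{\mb x}_{k+1}=\ol{\mb x}_k-\alpha\ol{\mb g}_k$ and
\begin{equation}\label{unroll}
\mb x_k=B^k\mb x_0-\alpha\sum_{t=0}^{k-1}\big[(t+1)B^t-tB^{t-1}\big]\mb g_{k-1-t}.
\end{equation}
Let $d_t:=(t+1)\sigma_B^t+t\sigma_B^{t-1}$, with $d_0=1$. The identity $\sum_t(t+1)^2\sigma_B^{2t}=(1+\sigma_B^2)/(1-\sigma_B^2)^3$ gives
\begin{equation}\label{dt}
\frac1{4\delta^3}\le\sum_td_t^2\le\frac4{\delta^3}.
\end{equation}

\emph{Part (a).} Here $\gamma\ge1-\delta/16$, so
\begin{equation}\label{gain}
\alpha\nu\ell\sum_td_t\gamma^{-(t+1)/2}\le\frac{2\alpha\nu\ell}{(\sqrt\gamma-\sigma_B)^2}\le\frac14\Big(\frac{16}{15}\Big)^2<0.3 .
\end{equation}
Since $\|Y_\infty^{-1/2}\Pi_tY_\infty^{1/2}\|\le\sigma_B^t$, we have $\|Y_\infty^{-1}\Pi_t\|\le\nu\sigma_B^t$. Apply $Y_\infty^{-1}(I-B^\infty)$ to~\eqref{unroll}, and split $\mb g_t$ into $\nabla\mb f(\mb z_t)-\mb g^*$, $\bxi_t$, and $\mb g^*$. The last part telescopes to $-\alpha kY_\infty^{-1}\Pi_{k-1}\mb g^*$. By~\eqref{orth} and~\eqref{dt},
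\[
|Y_\infty^{-1}\mb x_k-\one\ol{\mb x}_k|_2\le L_k+b+C_1\gamma^k,\qquad L_k:=\alpha\nu\sum_{t<k}d_tH_{k-1-t},\qquad b:=\frac{2\alpha\nu\sigma}{\delta^{3/2}} .
\]
Here $C_1,C_2,C_3$ denote instance-dependent constants. In this proof, let $Q_k:=|\ol{\mb x}_k|$ and $X_k:=|\mb z_k-\one\ol{\mb x}_k|_2$. With $\epsilon_k:=\|Y_k^{-1}Y_\infty-I\|\to0$, we have $X_k\le(1+\epsilon_k)(L_k+b+C_1\gamma^k)+\epsilon_kQ_k$. Thus, for all large $k$,
\begin{equation}\label{XS}
X_k^2\le5(L_k^2+b^2+C_1^2\gamma^{2k})+\frac{Q_k^2}{2\kappa},\qquad\sqrt{\mb e_k}\le2(Q_k+L_k+b+C_1\gamma^k).
\end{equation}
Enlarging $C_1$ makes~\eqref{XS} true for all $k$. Lemma~\ref{l3} with $a=\alpha$ now gives
\[
Q_{k+1}^2\le\gamma Q_k^2-\frac\alpha{2\ell}H_k^2+5\alpha\ell(L_k^2+b^2+C_1^2\gamma^{2k})+\frac{\alpha^2\sigma^2}n .
\]
By~\eqref{young} and~\eqref{gain}, $5\alpha\ell\|L\|_*^2\le0.45\frac\alpha\ell\|H\|_*^2$. Summing with weights $\gamma^{K-k}$ therefore yields
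\[
Q_k\le C_2\gamma^{k/2}+\ol Q,\qquad\ol Q^2:=\frac{2\alpha\sigma^2}{n\mu}+10\kappa b^2 .
\]
We claim that $\sqrt{\mb e_k}\le A_k:=C_3\gamma^{k/2}+5(\ol Q+b)$, where $C_3:=5(C_1+C_2)$. If this holds before time $k$, then $H_t\le\ell\sqrt{\mb e_t}$ and~\eqref{gain} give $L_k\le0.3A_k$. By~\eqref{XS}, $\sqrt{\mb e_k}\le0.6A_k+0.4A_k$. This proves the claim and (a).

\emph{An instability criterion.} Let $f_i(z)=a_iz^2/2$ and $A:=\diag(a_i)$, with i.i.d.\ $\mc N(0,\sigma^2)$ noise. We show that $\sup_k\mb e_k=\infty$ if
\[
D(\zeta):=(\zeta I-B)^2+\alpha(\zeta-1)AY_\infty^{-1}
\]
is singular for some $\zeta<-1$. Suppose that $\mb e_k$ is bounded. For $k_0\ge1$, the matrices $\Sigma_j:=\E[\mb x_{k_0+j}\bxi_{k_0}^\top]$ vanish for $j\le0$ and are bounded uniformly in $j$ and $k_0$. The iterates satisfy
\[
\mb x_{k+2}-2B\mb x_{k+1}+B^2\mb x_k=-\alpha(\mb g_{k+1}-\mb g_k).
\]
Multiply by $\zeta^{k_0-k}\bxi_{k_0}^\top$, take expectations, and sum over $k\ge0$:
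\[
D(\zeta)\sum_{j\ge1}\zeta^{-j}\Sigma_j=-\alpha(\zeta-1)\Big[\sigma^2I+A\sum_{j\ge1}\zeta^{-j}(Y_{k_0+j}^{-1}-Y_\infty^{-1})\Sigma_j\Big].
\]
The left side is singular, while the right side is invertible for large $k_0$. This is a contradiction.

\emph{Part (b).} Choose $r\ge8$ with $r^2/(r+1)=\frac34\alpha\nu\ell$. Then $D(-r)=r^2(I+E-\Lambda)$, where
\[
E:=\frac{2B}r+\frac{B^2}{r^2},\qquad\|E\|_{\bpi}\le\frac{17}{64}<\frac13,\qquad\Lambda:=\diag\Big(\frac{4a_j}{3\ell\nu v^j}\Big).
\]
Let $v^i=1/\nu$. For each $j\ne i$, choose $a_j\in\{\ell/2,\ell\}$ with $\Lambda_{jj}\notin(\frac23,\frac43)$. As $a_i$ moves from $\ell/2$ to $\ell$, $\Lambda_{ii}$ moves from $\frac23$ to $\frac43$. At both endpoints, $I+\epsilon E-\Lambda$ is invertible for all $\epsilon\in[0,1]$, so $\det D(-r)$ has the sign of $\det(I-\Lambda)$. The two signs differ. Some $a_i\in[\ell/2,\ell]$ therefore makes $D(-r)$ singular.

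\emph{Part (c).} Let $\bpi=(\frac1{3\nu},\frac1{3\nu},1-\frac2{3\nu})^\top$ and $B=(1-\delta)P+\delta\bpi\one^\top$, where $P$ swaps nodes $1$ and $2$. Since $P$ is a $\bpi$-isometry that fixes $\bpi$, we have $\sigma_B=1-\delta$. Use Gaussian noise and $\mb x_0=\mb0$. For $\mb a=(1,-1,0)^\top$, we have $\mb a^\top B=-\sigma_B\mb a^\top$ and
\[
\mb a^\top D(\zeta)=\big[(\zeta+\sigma_B)^2+\alpha\nu\ell(\zeta-1)\big]\mb a^\top .
\]
The bracket equals $\delta^2-2\alpha\nu\ell$ at $\zeta=-1$. If this is negative, it has a root below $-1$, and the criterion applies.

Next, let $\chi_k:=(-1)^k\mb a^\top\mb x_k$ and $\wt\xi_k:=(-1)^k\mb a^\top\bxi_k$. Since $y_k^1=y_k^2$, equation~\eqref{unroll} gives
\[
\chi_{k+1}=\alpha\sum_{t=0}^kd_t\big(\ell\chi_{k-t}/y_{k-t}^1+\wt\xi_{k-t}\big).
\]
All coefficients are nonnegative, so the total coefficient of $\wt\xi_{k-t}$ in $\chi_{k+1}$ is at least $\alpha d_t$. Hence $\E\chi_{k+1}^2\ge2\alpha^2\sigma^2\sum_{t\le k}d_t^2$. The claim follows from $\mb e_k\ge\E\chi_k^2/(6(y_k^1)^2)$, $y_k^1\to1/\nu$, and~\eqref{dt}.\hfill$\square$

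\section{An Example}\label{sec_ex}
We compare the two algorithms analytically on the chain~\eqref{chain} with $\varrho=1/4$ and $n\ge3$. Here $\delta\ge1/4$, $h=4^{n-1}$, and $T\le7n$. Fix $\ell\ge2\mu$. By Theorem~\ref{th3}(b), a step-size for which \SA\ is stable on all admissible problems satisfies $\alpha\ell<10n\,4^{1-n}$. By Theorem~\ref{th1}, \RS\ may use $\beta=1/(14n)$ and $\alpha\ell=c/(14n)$.

This difference in step-size is also a difference in speed. Take $f_i(z)=\mu z^2/2$, $\sigma=0$, and $\mb z_0=\one$. For \SA, $\ol x_{k+1}=\ol x_k-\alpha\mu\ol z_k$, with $\ol x_0=1$ and $|\ol z_k|\le\sqrt{\mb e_k}$. If $\sum_k\sqrt{\mb e_k}$ is finite, then $\ol x_k\to0$, so the sum is at least $1/(\alpha\mu)$. With the step-sizes above,
\[
\sum_k\sqrt{\mb e_k}\ge\frac{\kappa\,4^{n-1}}{10n}\quad\text{for \SA},\qquad\sum_k\sqrt{\mb e_k}\lesssim\kappa n\quad\text{for \RS}.
\]

\section{Conclusions}\label{sec_conc}
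The worst-case step-size threshold of \SA\ is of order $\delta^2/(\nu\ell)$, and the factor $1/\nu$ is necessary on every digraph. A local rescaling and a gradient filter raise the admissible step-size to order $\delta/(\ell(1+\ln h))$, without extra messages or inner loops. The resulting rate has optimal dependence on $\delta$ and $h$. We have not optimized the constant $c$. We also do not claim that the dependence on $\kappa$ is optimal, or that the fourth-order noise term is the smallest achievable by other methods.

\begin{thebibliography}{99}
\bibitem{SA} M. I. Qureshi, R. Xin, S. Kar, and U. A. Khan, ``S-ADDOPT: Decentralized stochastic first-order optimization over directed graphs,'' arXiv:2005.07785, 2020.
\bibitem{ADDOPT} C. Xi, R. Xin, and U. A. Khan, ``ADD-OPT: Accelerated distributed directed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~5, 2018.
\bibitem{DIGing} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
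\bibitem{Kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. FOCS}, 2003.
\bibitem{Liang} L. Liang, X. Huang, R. Xin, and K. Yuan, ``Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm,'' arXiv:2312.04928, 2023.
\bibitem{PuNedic} S. Pu and A. Nedi\'c, ``Distributed stochastic gradient tracking methods,'' arXiv:1805.11454, 2018.
\bibitem{Koloskova} A. Koloskova, T. Lin, and S. U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ACS} S. A. Alghunaim, H. Cai, and A. H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
\bibitem{PushPull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~1, 2021.
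\bibitem{SAB} R. Xin, A. K. Sahu, U. A. Khan, and S. Kar, ``Distributed stochastic optimization with gradient tracking over strongly-connected networks,'' in \emph{Proc. IEEE CDC}, 2019.
\bibitem{Wang} F. Wang, Y. He, S. Alghunaim, and K. Yuan, ``On the limits of stochastic push-pull over time-varying digraphs,'' arXiv:2610.32422, 2026.
\bibitem{MT} Y. Takezawa, H. Bao, K. Niwa, R. Sato, and M. Yamada, ``Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{DSMT} K. Huang, S. Pu, and A. Nedi\'c, ``An accelerated distributed stochastic gradient method with momentum,'' arXiv:2402.09714, 2024.
\bibitem{Fan} W. Fan, Y. Liao, Q. Xu, B. Guo, and S. Dian, ``Stochastic momentum tracking push-pull for decentralized optimization over directed graphs,'' arXiv:2604.08219, 2026.
\bibitem{Krengel} U. Krengel, \emph{Ergodic Theorems}. de Gruyter, 1985.
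\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar, and L. Weis, \emph{Analysis in Banach Spaces, Vol.~I}. Springer, 2016.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\end{thebibliography}

\appendices
\section{Deriving the System for \RS}\label{appA}
Call a nonnegative sequence \emph{slow} if $a_{k-1}\le e^{1/T}a_k$ for all $k\ge1$. Since $\lambda^{-1}\le e^{2\beta}\le e^{1/T}$, the sequence $\lambda^k$ is slow, and so is $\mc Sa$ for every nonnegative $a$. The sequences $U$ and $Z$ are slow as well.

For $j\ge0$, we have $\mb u_j-\mb g^*=(\mc S(\nabla\mb f(\mb z)-\mb g^*))_j+(\mc S\bxi)_j-\lambda^{j+1}\mb g^*$. For $j<0$, we have $\mb u_j=\mb0$. By Cauchy--Schwarz and~\eqref{orth}, every deterministic $\bph\in\R^n$ and every integer $j\le k$ satisfy
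\begin{equation}\label{ub}
\big|\tfrac1n\bph^\top(\mb u_j-\mb g^*)\big|\le|\bph|_2\,U_{\max\{j,0\}}\le|\bph|_2\,e^{(k-j)/T}U_k .
\end{equation}
In particular, $|\ol{\mb u}_k|\le U_k$. We derive~\eqref{sys} in four steps.

\textbf{Step 1. Agreement.} For $t\le k$, let
\[
\Psi_{k,t}:=Y_k^{-1}B^{k-t}Y_t-\tfrac1n\one\mb y_t^\top=Y_k^{-1}\big(B^{k-t}-\tfrac1n\mb y_k\one^\top\big)Y_t .
\]
This is a difference of two row stochastic matrices. It annihilates $\one$, and its absolute row sums are at most $2$. By~\eqref{mix}, $\|\Psi_{k,t}\|\le2h^{5/2}\sigma_B^{k-t}$. Interpolation and~\eqref{kill} bound its norm on $|\cdot|_q$ by $2e^5e^{-2(k-t)/T}$. Unrolling~\eqref{vec} gives
\[
\mb z_k-\one\ol{\mb x}_k=\Psi_{k,0}(\mb z_0-\one\mb z^*)-\alpha\sum_{t<k}\Psi_{k,t+1}M_{t+1}^{-1}\mb w_t,
\]
and~\eqref{s1} follows.

\textbf{Step 2. Tracking.} By~\eqref{vec},
\[
M_{k+1}^{-1}\mb w_k=\bth_k\ol{\mb u}_k+\sum_{t=0}^kG_{k,t}\Delta\mb u_{k-t}.
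\]
The first term has $|\cdot|_q$ norm at most $U_k$. For the second, write $\mb g_k=\mb a_k+\mb b_k+\bxi_k$, where $\mb a_k:=\nabla\mb f(\one\ol{\mb x}_k)$. Step~1 gives $|\mb b_k|_q\lesssim\ell Z_k$. By H\"older's inequality,
\[
|\ol{\mb x}_{k+1}-\ol{\mb x}_k|\le\alpha|\mb y_{k+1}|_{q/(q-1)}W_k\le\alpha h^{1/q}W_k\le e\alpha W_k .
\]
Thus $|\Delta\mb a_k|_q\le e\alpha\ell W_{k-1}$ for $k\ge1$, while $|\Delta\mb a_0|_q\le\ell R$. We use $\Delta\mc S\mb a=\mc S\Delta\mb a$ and $(\Delta\mc S\mb b)_k=\beta(\mb b_k-(\mc S\mb b)_{k-1})$ to get
\[
|(\Delta\mc S(\mb a+\mb b))_k|_q\lesssim\beta\lambda^k\ell R+\alpha\ell(\mc SW)_k+\beta\ell\big(Z_k+(\mc SZ)_k\big).
\]
The right side is slow and is at most $V_k/T$. By Lemma~\ref{l2}(a), $\mb a+\mb b$ contributes $\lesssim V_k$.

For the noise, $(\Delta\mc S\bxi)_k=\beta\bxi_k-\beta^2\sum_{j\ge1}\lambda^{j-1}\bxi_{k-j}$, and the absolute values of these coefficients sum to $2\beta$. For each fixed $j\ge0$, \eqref{orth} and Lemma~\ref{l2}(b) give $|\sum_tG_{k,t}\bxi_{k-t-j}|_\infty\lesssim\sqrt T\sigma$. So the noise contributes $\lesssim\omega$, which proves~\eqref{s2}.

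\textbf{Step 3. The initial phase.} Let $\rho:=e^{1/(2T)}$, so that $\sum_{t\ge0}\rho^{-t}\le3T$. We show by induction that
\begin{equation}\label{crude}
|\mb z_k-\one\mb z^*|_\infty\le R\rho^k .
\end{equation}
This holds at $k=0$. If it holds up to time $k$, then $|\mb g_t|_\infty\le2\ell R\rho^t$ and $|\Delta\mb u_t|_\infty=\beta|\mb g_t-\mb u_{t-1}|_\infty\le4\beta\ell R\rho^t$ for $t\le k$. By~\eqref{vec},
\begin{equation}\label{wi}
|\mb w_k^i|\le4\beta\ell R\rho^k\sum_{t=0}^k\rho^{-t}y_t^i .
\end{equation}
The decreasing weights $\rho^{-t}$, $0\le t\le k$, are a nonnegative combination of indicators of initial intervals. Hence the sum in~\eqref{wi} is at most $3Tm_{k+1}^i$. Now $\mb z_{k+1}=Y_{k+1}^{-1}BY_k\mb z_k-\alpha M_{k+1}^{-1}\mb w_k$, and $Y_{k+1}^{-1}BY_k$ is row stochastic. Therefore
\[
|\mb z_{k+1}-\one\mb z^*|_\infty\le(1+12\alpha\ell\beta T)R\rho^k\le\Big(1+\frac1{2T}\Big)R\rho^k\le R\rho^{k+1},
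\]
where we used $\alpha\ell\le\beta/6$ and $\beta T\le\frac12$. This proves~\eqref{crude}.

Define $\mb r_k:=\frac1n(\bth_k-\bth)^\top\mb w_k$. By~\eqref{wi}, $|\mb w_k|_1\le6\ell R\rho^k$ and $|\mb w_k|_\infty\le6h\ell R\rho^k$. Hence
\begin{equation}\label{rk}
|\mb r_k|\le6\ell R\rho^k\min\{1,h|\bth_k-\bth|_1\}\lesssim\ell R\rho^ke^{-2k/T}.
\end{equation}
The last inequality is immediate for $k<T$. For $k\ge T$, it follows from Lemma~\ref{l1} and~\eqref{kill}.

\textbf{Step 4. Optimality gap.} The scaling weights the nodes unequally. We remove this imbalance with a Poisson-equation correction, a device also used for push-pull in~\cite{Wang}. Let $\bph_t:=\Pi_t^\top\bth=(B^t)^\top\bth-\eta\one$. Its entries lie in $[-1,1]$, so $|\bph_t|_2\le\min\{1,\sqrt h\,\sigma_B^t\}\lesssim e^{-2t/T}$. Define
\[
\boldsymbol\psi_k:=\frac1n\sum_{t\ge0}\bph_t^\top(\mb u_{k-1-t}-\mb g^*),\qquad\wt{\mb x}_k:=\ol{\mb x}_k+\alpha\boldsymbol\psi_k-\frac{\alpha\eta\lambda}\beta\ol{\mb u}_{k-1}.
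\]
Both are $\mc F_k$-measurable. By~\eqref{ub}, $|\boldsymbol\psi_k|\lesssim TU_k$ and $|\ol{\mb u}_{k-1}|\lesssim U_k$, which proves~\eqref{s3}. The point $\ol{\mb x}_k$ is a convex combination of the $\mb z_k^i$, and~\eqref{crude} gives $U_k\le3\ell R\rho^k$. Thus $Q_k\lesssim R\rho^k$, and in particular $Q_0\lesssim R$.

From~\eqref{vec} and the filter update,
\[
\ol{\mb x}_{k+1}=\ol{\mb x}_k-\alpha\big(\eta\ol{\mb u}_k+\boldsymbol\psi_{k+1}-\boldsymbol\psi_k+\mb r_k\big),\qquad\ol{\mb u}_k+\frac\lambda\beta(\ol{\mb u}_k-\ol{\mb u}_{k-1})=\ol{\mb g}_k .
\]
Consequently $\wt{\mb x}_{k+1}=\wt{\mb x}_k-\alpha\eta\ol{\mb g}_k-\alpha\mb r_k$. Expanding $|\wt{\mb x}_{k+1}-\mb z^*+\alpha\mb r_k|^2$ gives
\[
Q_{k+1}^2\le|\wt{\mb x}_k-\alpha\eta\ol{\mb g}_k-\mb z^*|^2+2\alpha|\mb r_k|Q_{k+1}.
\]
By~\eqref{rk} and $\alpha\ell\le1/T$, the last term is $\lesssim R^2e^{-k/T}/T$. Lemma~\ref{l3} with $a=\alpha\eta\in[\alpha/2,\alpha]$ now proves~\eqref{s4}.

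\section{Proof of Corollary~\ref{c1}}\label{appB}
With $\beta=\alpha\ell/c$, the last term of~\eqref{main} equals $c^{-2}\frac{\alpha\sigma^2}\mu(\alpha\ell T)^3$. This gives the first claim. Choose
\[
\alpha=c'\min\Big\{\frac1{\ell T},\ \frac{n\mu\varepsilon}{\sigma^2},\ \Big(\frac{\mu\varepsilon}{\sigma^2\ell^3T^3}\Big)^{1/4}\Big\}
\]
with a small absolute constant $c'$. The two noise terms then contribute at most $\varepsilon/2$. The initial term is at most $\varepsilon/2$ after $\mc O\big((\alpha\mu)^{-1}\ln(2+R^2/\varepsilon)\big)$ iterations, which is the stated count. Finally, with $S:=\sigma^2/(n\mu^2\varepsilon)$, the third term of the count equals $(n^{1/3}\kappa T)^{3/4}S^{1/4}$. Both it and $\kappa T$ are at most $S$ when $S\ge n^{1/3}\kappa T$.\hfill$\square$

\end{document}
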